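# Exact Lower Bounds for Estimating Tsallis Entropy from Length-biased Data Drawn without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the Tsallis entropy for length-biased data are derived for independent observations, but they have been applied to $n$ units drawn without replacement from $N$. We find the best possible accuracy under the second design, when the population is generated by a positive density $f$ on $(0,1]$ with $xf'(x)/f(x)$ bounded. For $f(x)=O(x)$ and orders $\alpha>1/2$, $\alpha\ne1$, we obtain the exact local asymptotic minimax risk for the Tsallis and residual Tsallis entropies at every limiting sampling fraction in $[0,1)$. We do so for known $N$ and, when $n/N^{2/3}\to\infty$, for unknown $N$. Explicit estimators attain both bounds. The cost of not knowing $N$ can persist as the sampling fraction tends to zero. For $1/2<\alpha<1$, known $N$, $n=o(N)$ and a mean bounded below, we also remove the condition at the origin. The minimax rate is then $\min(1,Nn^{-3/2})+n^{\alpha-1}$, and no estimator that ignores the order of the draws is uniformly consistent.

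**Keywords.** Asymptotic efficiency, Length-biased data, Minimax lower bound, Residual Tsallis entropy, Successive sampling.

**MSC:** 62G20, 62C20, 62D05, 94A17.

## 1 Introduction

Tsallis (1988) introduced a one-parameter extension of the Shannon entropy. For a lifetime with density $f$ and survival function $\bar F$, its residual version at age $t$ (Nanda and Paul (2006)) is

$$\tau_\alpha(f;t)=\frac{1}{\alpha-1}\Big\{1-\int_t^\infty\Big(\frac{f(x)}{\bar F(t)}\Big)^\alpha dx\Big\},\qquad \alpha>0,\ \alpha\neq1.$$

The Tsallis entropy itself is $\tau_\alpha(f)=\tau_\alpha(f;0)$.

Zamini et al. (2024) estimated both quantities from independent length-biased observations, using the weights $1/Y_i$ of Cox (1969) and Jones (1991). Their assumptions include $E(X^{-1})<\infty$ and $f(x)=O(x)$ at the origin. Their real data, taken from Rajesh et al. (2022), follow a different design: fifty failure times were selected from a finite list, with weights equal to their values and *without replacement*. This paper asks how well the entropies can be estimated under that design.

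We give the exact asymptotic variance bounds for known and unknown population size $N$. Two consequences concern samples that are a vanishing fraction of the population, where the observations would usually be treated as independent. Both appear once $n$ is of larger order than $N^{2/3}$.

First, an arbitrarily small fixed relative uncertainty about $N$ adds $3\,\mathrm{Cov}^2(\psi(Y),Y)/\mathrm{Var}(Y)$ to the bound, where $\psi$ is the influence function under independent sampling. Second, if $N$ is known and $1/2<\alpha<1$, the conditions at the origin are no longer needed for uniform consistency, provided that the order of the draws is used.

The design is known as successive sampling. Its probability theory goes back to Rosén (1972) and Gordon (1983); see also Pitman and Tran (2015). The closest statistical work is Bickel et al. (1992). They studied maximum likelihood for finite population parameters, found an efficient approximation of Horvitz–Thompson form, and showed that the order permits inference when $N$ is unknown. Gordon (1993) and Handcock et al. (2014) also exploit the order. That idea, and the type of estimating equation used below, come from this literature.

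To our knowledge, the existing efficiency theory for this design concerns finitely many size classes and a positive limiting sampling fraction. We treat nonlinear functionals of an unknown density and allow the fraction to vanish, which is where both phenomena above occur. For sampling with replacement, Beretta and Tětek (2021) estimate a population total from repeated draws of the same unit. No such repeats are available here.

Section 2 describes the model and Section 3 defines the estimators. The results are stated in Section 4 and evaluated for an example in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Length-biased Sampling without Replacement

Let $X_1,\dots,X_N$ be independent with density $f$ on $(0,1]$ and mean $\mu=\mu(f)$. Units are drawn one at a time, each with probability proportional to its value among those remaining. We observe the first $n<N$ values $Y_1,\dots,Y_n$ in order, and denote their law by $P_{f,N}$.

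Put $k(x)=x/(e^x-1)$, so that $k(-x)=k(x)+x=e^xk(x)$. For real $s$ define

$$w_s(y)=\frac{k(-sy)}{y}=\frac{s}{1-e^{-sy}},\qquad d_s(y)=\partial_s\log w_s(y)=\frac{1-k(sy)}{s}.$$

Values at zero are limits: $k(0)=1$, $w_0(y)=1/y$ and $d_0(y)=y/2$. Let

$$Z_f(s)=\int f/w_s,\qquad \pi_f(s)=sZ_f(s)=\int(1-e^{-sy})f(y)\,dy .$$

Let $Q_{f,s}$ be the law of a pair $(U,Y)\in[0,1]\times(0,1]$ with density $ye^{-suy}f(y)/Z_f(s)$. The density of $Y$ is $g=f/\{Z_f(s)w_s\}$, which is the usual length-biased density when $s=0$. Write $Q^{[n]}_{f,s}$ for the law of the $Y$-coordinates of $n$ independent pairs, listed by increasing $U$. The next lemma is a form of Gordon's (1983) representation.

**Lemma 2.1.** *A sample from $P_{f,N}$ can be constructed jointly with a variable $T>0$ such that $\pi_f(T)\sim\mathrm{beta}(n+1,N-n)$ and, given $T=s$, the sample has law $Q^{[n]}_{f,s}$.*

For $\rho\in[0,1)$ let $\lambda\ge0$ solve $\pi_f(\lambda)=\rho$. If $n/N\to\rho$, Lemma 2.1 and the law of large numbers show that Cox's estimator converges to the distribution with density proportional to $f(y)/k(-\lambda y)$. The weights $1/Y_i$ are therefore inconsistent when $\rho>0$.

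We now define the variances in our bounds. Let $E$ denote expectation under $Q_{f,\lambda}$ and let $p$ be the density of $U$. Put $Z=Z_f(\lambda)$, $B=\int_0^1du/p(u)$ and

$$J=\lambda^{-2}\big\{B^{-1}-E[k(\lambda Y)k(-\lambda Y)]\big\}\quad(\lambda>0),\qquad J=\tfrac1{12}\mathrm{Var}(Y)\quad(\lambda=0).$$

The number $J$ measures the information about $\lambda$ contained in the order. With $I=\int_t^1(f/\bar F(t))^\alpha$, define the centred functions

$$\psi(y)=\frac{\alpha}{1-\alpha}\,\frac{Zw_\lambda(y)}{\bar F(t)}\Big\{\Big(\frac{f(y)}{\bar F(t)}\Big)^{\alpha-1}-I\Big\}1(y>t),\qquad \chi(y)=Zw_\lambda(y)-1 .$$

Finally, let $D=E(\psi d_\lambda)$, $K=\int k(\lambda y)f(y)\,dy$ and

$$\Gamma=\lambda E(\psi\chi)-\frac{DK}{J},\qquad W=\lambda^2(E\chi^2+1-\rho)+\frac{K^2}{J},$$

$$V_1=E\psi^2+\frac{D^2}{J},\qquad V_2=V_1-\frac{\Gamma^2}{W}. \tag{2.1}$$

## 3 Proposed Estimators

We first estimate $T$ without using $N$. Put

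$$\hat R_j(s)=\frac1n\sum_{i=j}^nY_i-\frac1n\sum_{i=1}^nd_s(Y_i),\qquad \hat\Psi(s)=-\frac1n\sum_{j=1}^n\frac{\hat R_j(s)}{1+s\hat R_j(s)},$$

$$\hat\lambda=\inf\{s\ge-1:\hat\Psi(s)\le0\}. \tag{3.1}$$

Each denominator is an average of numbers $k(\pm sY_i)$, so it is at least $k(|s|)>0$. For $s>0$, the equation $\hat\Psi(s)=0$ reads $s=\sum_j(Y_j+\dots+Y_n+S)^{-1}$. Here $S=\sum_iY_i/(e^{sY_i}-1)$ is the Horvitz–Thompson estimate of the undrawn total.

Next we estimate $g$. If the block $A_j=(2^{-j-1},2^{-j}]$, $j\ge0$, contains $n_j\ge1$ observations, divide it into $\lceil n_j^{1/3}\rceil$ equal cells. Let $\hat g$ be the histogram density on these cells, equal to zero on empty blocks. Define

$$\hat\tau(s)=\frac1{\alpha-1}\left\{1-\frac{\int_t^1(w_s\hat g)^\alpha}{\big(n^{-1}\sum_iw_s(Y_i)1(Y_i>t)\big)^\alpha}\right\}.$$

For unknown and known $N$, respectively, we propose

$$\hat\tau_1=\hat\tau(\hat\lambda),\qquad \hat\tau_2=\hat\tau_1-\hat c\,\Delta_n,\qquad \Delta_n=\frac1N\sum_{i=1}^nw_{\hat\lambda}(Y_i)-\hat\lambda. \tag{3.2}$$

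Here $\hat c$ is the value of $\Gamma/W$ when $\rho$ is replaced by $n/N$ and $f$ by the density $\hat f\propto w_{\hat\lambda}\hat g\,1(y>1/\log n)$.

When $f$ is unrestricted at the origin, the sum of the weights is unreliable. We then normalize by $N$, and estimate $\tau_\alpha(f)$ by

$$\hat\tau_3=\frac1{\alpha-1}\Big\{1-\Big(\frac{n}{N\hat\lambda}\Big)^\alpha\int_0^1(w_{\hat\lambda}\hat g)^\alpha\Big\}\qquad(\hat\lambda>0). \tag{3.3}$$

Any of these statistics is set to zero when it is undefined.

## 4 Main Results

We use the following conditions, in which $N=N_n$.

**Assumptions.**

**A1.** The density $f$ is positive and continuously differentiable on $(0,1]$, vanishes elsewhere, and $\Lambda(f):=\sup_y|yf'(y)/f(y)|<\infty$.

**A2.** $f(y)=O(y)$ as $y\to0$.

**A3.** $n\to\infty$ and $n/N\to\rho\in[0,1)$.

### 4.1 Exact Bounds for the Tsallis and Residual Tsallis Entropies

Fix $\alpha>1/2$, $\alpha\ne1$, and $t\in[0,1)$. Let $\mathcal U_\delta$ consist of the densities $\tilde f$ satisfying A1 with $\Lambda(\tilde f)\le\Lambda(f)+1$ and $\sup|\log(\tilde f/f)|\le\delta$.

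**Theorem 4.1.** *Assume A1–A3, and let $f_n\in\mathcal U_{\delta_n}$ with $\delta_n\to0$. Under $P_{f_n,N}$,*

$$\sqrt n\{\hat\tau_i-\tau_\alpha(f_n;t)\}\xrightarrow{d}\mathcal N(0,V_i),\qquad i=1,2.$$

Neither variance can be improved. Below, infima are over all estimators, $\Phi$ is the standard normal distribution function, and $\Phi(-z/0)=0$.

**Theorem 4.2.** *Assume A1–A3 and let $z>0$.*

*(i) For known population size,*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{\tilde\tau}\sup_{\tilde f\in\mathcal U_\delta}P_{\tilde f,N}\big(\sqrt n|\tilde\tau-\tau_\alpha(\tilde f;t)|>z\big)=2\Phi(-z/\sqrt{V_2}).$$

*(ii) If $n/N^{2/3}\to\infty$, then*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{\tilde\tau}\sup_{\substack{\tilde f\in\mathcal U_\delta\\|N'/N-1|\le\delta}}P_{\tilde f,N'}\big(\sqrt n|\tilde\tau-\tau_\alpha(\tilde f;t)|>z\big)=2\Phi(-z/\sqrt{V_1}). \tag{4.1}$$

*Both statements also hold with $\limsup$ in place of $\liminf$.*

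**Corollary 4.3.** *Assume A1–A3 with $\rho=0$, so that $Y$ has density $yf(y)/\mu$. Then*

$$V_2=E\psi^2,\qquad V_1=E\psi^2+3\,\frac{\mathrm{Cov}^2(\psi(Y),Y)}{\mathrm{Var}(Y)} .$$

*If $n/N^{2/3}\to0$, the left side of (4.1) equals $2\Phi(-z/\sqrt{V_2})$. It is attained by $\hat\tau(0)$, which uses Cox's weights.*

Thus, unless the covariance vanishes, the bound for unknown $N$ changes at $n\asymp N^{2/3}$.

### 4.2 Estimation without Conditions at the Origin

Fix $L>2$ and $0<c_0<1/2$. Let $\mathcal F$ be the class of densities satisfying A1 with $\Lambda(f)<L$ and $\mu(f)>c_0$. Its members can put a fixed mass arbitrarily close to zero. Let $\sigma^2(f)$ be the variance of the density $yf(y)/\mu(f)$, and put

$$r_n=\frac{N}{n^{3/2}},\qquad \mathcal R_n(x)=\inf_{\tilde\tau}\sup_{f\in\mathcal F}P_{f,N}\big(|\tilde\tau-\tau_\alpha(f)|>x\big).$$

**Theorem 4.4.** *Let $1/2<\alpha<1$, and assume A3 with $\rho=0$ and $N$ known.*

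*(i) The minimax rate on $\mathcal F$ is $\varepsilon_n=\min(1,r_n)+n^{\alpha-1}$. That is, $\mathcal R_n(z_n\varepsilon_n)\to0$ if $z_n\to\infty$, and $\liminf\mathcal R_n(z_n\varepsilon_n)>0$ if $z_n\to0$. A uniformly consistent estimator exists if and only if $n/N^{2/3}\to\infty$, and then $\hat\tau_3$ attains the rate.*

*(ii) If $r_n\to0$ and $n^{1-\alpha}r_n\to\infty$, then for every $z>0$,*

$$\mathcal R_n(zr_n)\to2\Phi(-z/\Sigma),\qquad \Sigma=\frac{\sqrt{12}\,\alpha}{1-\alpha}\sup_{f\in\mathcal F}\frac{\mu(f)\int f^\alpha}{\sigma(f)}<\infty ,$$

*and $\hat\tau_3$ attains this limit.*

*(iii) No estimator that is a symmetric function of $Y_1,\dots,Y_n$ is uniformly consistent on $\mathcal F$.*

Part (iii) covers both estimators of $\tau_\alpha(f)$ in Zamini et al. (2024), with any kernel and any bandwidth sequence.

## 5 Numerical Illustration

The beta(2,1) density $f(y)=2y$, used in the simulations of Zamini et al. (2024), satisfies A1 and A2. Take $t=0$ and $\rho=0$. Direct integration gives

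$$\mathrm{Var}(Y)=\frac3{80},\qquad \mathrm{Cov}(\psi(Y),Y)=\frac{-\alpha2^\alpha}{3(\alpha+1)(\alpha+2)},\qquad V_2=\frac{4^\alpha\alpha(\alpha+4)}{3(2\alpha-1)(\alpha+1)^2}.$$

Table 1: Variance bounds for beta(2,1) when $N^{2/3}\ll n\ll N$, computed from Corollary 4.3.

| $\alpha$ | $V_2$ (known $N$) | $V_1$ (unknown $N$) | $V_1/V_2$ |
|---|---|---|---|
| 1.5 | 1.76 | 3.85 | 2.19 |
| 2 | 2.37 | 6.32 | 2.67 |
| 3 | 5.60 | 18.40 | 3.29 |
| 4 | 15.60 | 56.06 | 3.59 |

At $\alpha=3$, not knowing $N$ multiplies the best variance by exactly $23/7$, although the sampling fraction tends to zero.

## 6 Conclusion

Under A1–A3 and for $\alpha>1/2$, $\alpha\ne1$, the variances (2.1) are the exact limits of accuracy for both entropies: $V_2$ for known $N$, and $V_1$ for unknown $N$ with $n\gg N^{2/3}$. Beyond $N^{2/3}$ draws, the depletion of large units becomes visible in the order of the sample. It raises the variance bound when $N$ is unknown. When $N$ is known, it reveals the mass of the units that are too small to be drawn, and for $1/2<\alpha<1$ this replaces the conditions at the origin. We have not treated unbounded supports, densities vanishing at the right endpoint, or $n/N\to1$.

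## Appendix

**Proof of Lemma 2.1.** Give unit $i$ the clock $E_i/X_i$, where the $E_i$ are independent standard exponential variables. By lack of memory, the clocks ring in the order of a successive sample. The pairs (clock, value) are independent with density $ye^{-xy}f(y)$ at $(x,y)$, and a clock has distribution function $\pi_f$. Let $T$ be the $(n+1)$th smallest clock, so that $\pi_f(T)$ is a uniform order statistic. Given $T=s$, the earlier pairs, in random order, are independent draws conditioned on a clock below $s$. Dividing their clocks by $s$ gives $Q_{f,s}$. ∎

**Conventions.** The letters $c,C$ denote positive constants that may change. For independent pairs from $Q_n=Q_{f_n,s_n}$, let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-Q_n)$.

By Lemma 2.1 and Stirling's formula, the density of

$$\xi_n=\sqrt n\{N\pi_{f_n}(T)/n-1\}$$

converges locally uniformly to the $\mathcal N(0,1-\rho)$ density. Hence $T\to\lambda$ in probability if $f_n\to f$ in $L^1$. The same holds if $\rho=0$ and $\mu(f_n)\ge c$, because $\pi_{f_n}'(s)\ge ce^{-s}$. A limit proved for every deterministic sequence $s_n\to\lambda$ therefore holds conditionally on $T$, in probability. In particular, the normal limits of $\mathbb G_n$ are independent of the limit of $\xi_n$.

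If two laws have log density ratio bounded by $\eta$, their $n$-fold products are within $C\sqrt n\,\eta$ in total variation, by the Hellinger bound. When $\rho=0$, we have $\pi_{f_n}(T)=n/N+o_p(n^{-1/2})$. Thus, for $\rho=0$ and $\mu(f_n)\ge c$,

$$\pi_{f_n}(s_n)=n/N+o(n^{-1/2})\quad\Longrightarrow\quad\|P_{f_n,N}-Q^{[n]}_{f_n,s_n}\|_{TV}\to0, \tag{A.1}$$

since then $T-s_n=o_p(n^{-1/2})$.

For any density $f$ on $(0,1]$ and any $\lambda\ge0$, define under $Q_{f,\lambda}$

$$R_s(u)=E[Y1(U\ge u)-d_s(Y)],\qquad p_s=1+sR_s,\qquad \Psi(s)=-E\frac{R_s(U)}{p_s(U)},$$

$$v(u)=\frac1B\Big\{u\int_0^1\frac{R_\lambda}{p}-\int_0^u\frac{R_\lambda}{p}\Big\},\qquad \omega(u)=u+\lambda v(u),$$

$$\ell(u,y)=d_\lambda(y)+v'(u)-y\,\omega(u).$$

**Lemma A.1.** *(a) $E(\ell\mid Y)=0$ and $E\ell^2=J>0$. (b) $\Psi(\lambda)=0$ and $\Psi'(\lambda)=-BJ$. (c) For every real $s\neq\lambda$, $\Psi(s)$ has the sign of $\lambda-s$.*

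**Proof.** Put $p_{s,y}(u)=k(sy)+sy\Pr(U\ge u\mid Y=y)$, so that $p_s=Ep_{s,Y}$. This function runs monotonically from $k(-sy)$ at $u=0$ to $k(sy)$ at $u=1$. Also, $p_{\lambda,y}(u)=k(-\lambda y)e^{-\lambda uy}$ is the conditional density of $U$. Hence $p_\lambda=p$, which gives $\omega'=1/(Bp)$. Clearly $\omega(0)=0$ and $\omega(1)=1$.

Let $\lambda>0$ and $x=\lambda y$. Then $\lambda\ell=\omega'-x\omega-k(x)$, and

$$(\omega'-x\omega)e^{-xu}=(\omega e^{-xu})',\qquad(\omega'-x\omega)^2e^{-xu}=\omega'^2e^{-xu}-x(\omega^2e^{-xu})'.$$

Integrating in $u$ gives $E(\ell\mid Y)=0$ and

$$\lambda^2E(\ell^2\mid Y=y)=E(\omega'^2\mid Y=y)-k(x)k(-x).$$

Since $E\omega'^2=1/B$, we obtain $E\ell^2=J$. If $J=0$, then $\ell(\cdot,y)\equiv0$ for two values of $y$, which would make $\omega$ constant. This proves (a).

Next,

$$s\Psi(s)=\int_0^1\frac{p}{p_s}\,du-1, \tag{A.2}$$

so $\Psi(\lambda)=0$. As $xk'(x)-k(x)=-k(x)k(-x)$, we have $\lambda\,\partial_sp_s|_{s=\lambda}=p-E[k(\lambda Y)k(-\lambda Y)]$. Differentiating (A.2) gives (b).

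If $\lambda=0$, then $p=1$, $R_0(u)=(\frac12-u)EY$ and $\ell=(\frac12-u)(y-EY)$. Also $\Psi'(0)=\{(EY)^2-EY^2\}/12$. So (a) and (b) hold in this case too.

For (c), first let $s\notin\{0,\lambda\}$. The quantity

$$c_y:=\lambda p_{s,y}(u)-sp_{\lambda,y}(u)=k(sy)k(\lambda y)\frac{e^{\lambda y}-e^{sy}}{y}$$

does not depend on $u$ and has the sign of $\lambda-s$. Since $\partial_up_{s,y}=-sy\,p_{\lambda,y}$ and $p_{s,y}(0)/p_{s,y}(1)=e^{sy}$, we have $\int p_{\lambda,y}/p_{s,y}\,du=1$. Therefore $\int c_y/p_{s,y}\,du=\lambda-s$, and (A.2) yields

$$(Ec_Y)\,s^2\Psi(s)=\int_0^1\Big\{E\frac{c_Y^2}{p_{s,Y}(u)}-\frac{(Ec_Y)^2}{Ep_{s,Y}(u)}\Big\}du .$$

The integrand is continuous, and it is nonnegative by the Cauchy–Schwarz inequality. Equality at both $u=0$ and $u=1$ would make $e^{sY}$ constant. So the integral is positive.

Finally, for $s=0<\lambda$, we have $\Psi(0)=-\mathrm{Cov}(Y,\int_0^Up)>0$, because $U$ is strictly stochastically decreasing in $Y$. ∎

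**Lemma A.2.** *If $0\le s_n\to\lambda$ and $Q_{f_n,s_n}\to Q_{f,\lambda}$ in total variation, then $\sqrt n(\hat\lambda-s_n)=\mathbb G_n\ell/J+o_p(1)$.*

**Proof.** Put $\tilde R_s(u)=\mathbb P_n[Y1(U\ge u)-d_s(Y)]$, so that $\hat\Psi(s)=-\mathbb P_n[\tilde R_s/(1+s\tilde R_s)]$. The functions $y1(u\ge u_0)$, $u_0\in[0,1]$, form a bounded VC class, so $\mathbb G_n$ is uniformly $O_p(1)$ over them. The first two derivatives of $\hat\Psi$ are uniformly bounded on compact sets. Hence $\hat\Psi\to\Psi$ and $\hat\Psi'\to\Psi'$ locally uniformly, in probability. By Lemma A.1(c), $\hat\lambda\to\lambda$ in probability, and $\hat\Psi(\hat\lambda)=0$ with probability tending to one.

In this paragraph, $R,p,B,\omega,\ell$ are computed under $Q_n$ at $s=s_n$. Taylor's formula gives

$$\hat\Psi(s_n)=-\mathbb P_n(R/p)-\mathbb P_n\{(\tilde R_{s_n}-R)/p^2\}+O_p(n^{-1}).$$

The second average is a V-statistic with a bounded kernel. By Hoeffding's decomposition it equals, up to $O_p(n^{-1})$,

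$$\int_0^1\frac{\tilde R_{s_n}-R}{p}\,du=B\,\mathbb P_n[Y\omega(U)-d_{s_n}(Y)]-\int_0^1\frac Rp\,du .$$

Thus $\hat\Psi(s_n)=B\,\mathbb P_n\ell+O_p(n^{-1})$.

These versions of $B$ and $\ell$ converge uniformly to those of $Q_{f,\lambda}$. The mean value theorem and Lemma A.1(a),(b) complete the proof. ∎

**Lemma A.3.** *Let $f_n$ satisfy A1, with $\Lambda(f_n)$, $1/\mu(f_n)$ and $s_n\ge0$ bounded. Let $g_n$ be the density of $Y$ under $Q_n$. For deterministic functions $\zeta_n$ with uniformly bounded supremum and total variation, put $\mathcal E=\int\zeta_ny^{-\alpha}(\hat g^\alpha-g_n^\alpha)$.*

*(a) If $\alpha>1/2$ and $f_n(y)\le Cy$, then $\sqrt n\,\mathcal E=\alpha\,\mathbb G_n(\zeta_ny^{-\alpha}g_n^{\alpha-1})+o_p(1)$.*

*(b) If $1/2<\alpha<1$, then $\mathcal E=O_p(n^{\alpha-1})$.*

**Proof.** We have $g_n\asymp yf_n$ and $|yg_n'/g_n|\le C$. For the block $A_j$, write $x=2^{-j}$, $F_j=\int_{A_j}f_n$ and

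$$\nu_j=n\int_{A_j}g_n\asymp nxF_j,\qquad m_j=\int_{A_j}y^{-\alpha}g_n^\alpha\asymp x^{1-\alpha}F_j^\alpha .$$

The function $\eta=\zeta_ny^{-\alpha}g_n^{\alpha-1}1_{A_j}$ has supremum and variation at most $M=Cnm_j/\nu_j$. Let $\mathcal E_j$ be the contribution of $A_j$ to $\mathcal E$, and let $\mathcal L_j=\alpha(\mathbb P_n-Q_n)\eta$. Then $\mathbb E|\mathcal L_j|\le Cm_j\min(1,\nu_j^{-1/2})$. We claim that

$$\mathbb E|\mathcal E_j-\mathcal L_j|\le\begin{cases}Cm_j\nu_j^{-2/3},&\nu_j\ge1,\\ Cm_j(1+\nu_j^{1-\alpha}),&\nu_j<1.\end{cases} \tag{A.3}$$

Given $n_j=l\ge1$, each cell count is binomial with mean of order $l^{2/3}$. The relative oscillation of $g_n$ on a cell is $O(l^{-1/3})$. So, for every fixed $q\ge1$, the ratio $r=\hat g(y)/g_n(y)$ is within $Cl^{2/3}/\nu_j$ of $l/\nu_j$ in conditional $L^q$ norm.

If $\nu_j<1$, it follows that $\mathbb Er^\alpha\le C\,\mathbb E(n_j/\nu_j)^\alpha\le C\nu_j^{1-\alpha}$. This gives the second case of (A.3).

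If $\nu_j\ge1$, binomial moment bounds give $\mathbb E|r-1|^q\le C\nu_j^{-q/3}$. For $r\geq0$,

$$|r^\alpha-1-\alpha(r-1)|\le C\big(|r-1|^2+|r-1|^{\max(2,\alpha)}\big).$$

Hence $\mathcal E_j$ differs from $\alpha\int\eta(\hat g-g_n)$ by at most $Cm_j\nu_j^{-2/3}$ in mean. The latter expression equals $\mathcal L_j+\alpha\mathbb P_n(\bar\eta-\eta)$, where $\bar\eta$ is the cellwise Lebesgue average of $\eta$.

Given $n_j=l$, the value of $\bar\eta-\eta$ at an observation in $A_j$ has second moment $O(M^2l^{-1/3})$, because the cell oscillations of $\eta$ sum to at most $M$. Its mean is $O(Ml^{-2/3})$, because it also integrates to zero on each cell. Therefore

$$\mathbb E|\mathbb P_n(\bar\eta-\eta)|\le CMn^{-1}\mathbb En_j^{1/3}\le Cm_j\nu_j^{-2/3},$$

and (A.3) is proved.

For (b), these bounds and $F_j\le1$ give $\mathbb E|\mathcal E_j|\le C\min(x^{1-\alpha},n^{-1/2}x^{1/2-\alpha})$. The sum over $j$ is $O(n^{\alpha-1})$.

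For (a), choose $\beta$ with $\frac12<\beta<\min(\frac23,\frac{1+\alpha}3)$; then $\beta<\alpha$. Since $F_j\le Cx^2$,

$$\sum_jm_j\min(1,\nu_j^{-2/3})\le\sum_jm_j\nu_j^{-\beta}\le Cn^{-\beta}\sum_jx^{1+\alpha-3\beta}=o(n^{-1/2}).$$

This suffices for $\alpha\le1$. For $\alpha>1$, fix $\epsilon>0$. When $\nu_j<1$, the extra term in (A.3) is at most $Cm_j\nu_j^{-\alpha}\le Cn^{-\alpha}x^{1-2\alpha}$. Its sum over $x\ge\epsilon n^{-1/3}$ is $O(n^{-(1+\alpha)/3})$. The remaining blocks are all empty with probability at least $1-C\epsilon^3$, and they then contribute at most $C\sum m_j=O(n^{-(1+\alpha)/3})$. Both quantities are $o(n^{-1/2})$, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 4.1.** Condition on $T=s_n\to\lambda$. By A2 and $\alpha>1/2$, both $\psi$ and $\chi$ are square integrable. Apply Lemma A.3(a) with $\zeta_n=k(-s_ny)^\alpha1(y>t)$, and linearize the ratio in $\hat\tau(s_n)$. Since $f_n/f\to1$ uniformly, the resulting influence function differs from $\psi$ by $o(1)$ in $L^2(g_n)$.

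The same lemma with $\zeta_nd_{s_n}$ gives $\hat\tau'(s_n)\to D$ in probability. The $s$-derivatives of $\log w_s(y)$ are bounded uniformly in $y$, so $\hat\tau''$ is uniformly $O_p(1)$ on compact sets. Thus, whenever $\tilde s=T+O_p(n^{-1/2})$,

$$\sqrt n\{\hat\tau(\tilde s)-\tau_\alpha(f_n;t)\}=\mathbb G_n\psi+D\sqrt n(\tilde s-T)+o_p(1). \tag{A.4}$$

For $\tilde s=\hat\lambda$, the right side is $\mathbb G_n(\psi+D\ell/J)+o_p(1)$ by Lemma A.2. The Lindeberg theorem and Lemma A.1(a) give the limit $\mathcal N(0,V_1)$.

Write $Z_n=Z_{f_n}(T)$. Then

$$\frac{n}{NZ_n}=\frac{T}{1+\xi_n/\sqrt n}, \tag{A.5}$$

$$Z_n\mathbb P_nw_{\hat\lambda}=1+n^{-1/2}\mathbb G_n\chi+(\hat\lambda-T)\int d_\lambda f+o_p(n^{-1/2}).$$

Because $1-\lambda\int d_\lambda f=K$, it follows that

$$\sqrt n\,\Delta_n=\mathbb G_n(\lambda\chi-K\ell/J)-\lambda\xi_n+o_p(1).$$

The limit is jointly normal with that of $\hat\tau_1$, with variance $W$ and covariance $\Gamma$.

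It remains to show that $\hat c\to\Gamma/W$ in probability. We have $g_n(y)\ge cy^C$, so every block meeting $(1/\log n,1]$ has expected count at least $cn/(\log n)^C$. Chernoff's inequality and a union bound over the cells show that $\hat f/f\to1$ uniformly on that interval, in probability. Dominated convergence now applies to all the integrals in $\Gamma$ and $W$. For $J$ we use the formula $J=E\ell^2$, which is continuous also at $\lambda=0$. ∎

**Local alternatives.** The lower bounds use the Hájek–Le Cam theorem (van der Vaart and Wellner (1996), Section 3.11) in the following form. Suppose that the log likelihood ratios of $\theta\in\mathbb R$ to $0$ are $\theta S_n-\theta^2\mathcal I/2+o_p(1)$, with $S_n\to\mathcal N(0,\mathcal I)$ and $\mathcal I>0$. Suppose also that $\kappa_n(\theta)\to\kappa\theta$. Then

$$\sup_{\Theta\text{ finite}}\liminf_n\inf_{\tilde\kappa}\max_{\theta\in\Theta}P_\theta(|\tilde\kappa-\kappa_n(\theta)|>z)\ge2\Phi(-z\sqrt{\mathcal I}/|\kappa|). \tag{A.6}$$

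The limiting Gaussian problem is translation invariant, so the sets $\Theta$ may be restricted to $(0,\infty)$.

Let $\pi_f(\lambda_n)=n/N$. Take $a\in C^1[0,1]$ with $Ea(Y)=0$, a real number $b$, and $\epsilon=\theta/\sqrt n$. Define

$$f_\theta\propto f\,e^{\epsilon a}\,\frac{w_{\lambda_n+\epsilon b}}{w_{\lambda_n}},\qquad \gamma_\theta(u)=u+\epsilon b\,v(u).$$

For large $n$, $\gamma_\theta$ is an increasing bijection of $[0,1]$. We reveal the pairs $(\gamma_\theta^{-1}(U_i),Y_i)$ to the statistician. Sorting them by the first coordinate recovers the sample, whatever the value of $\theta$. A lower bound for this larger experiment is therefore valid for the original one. This is the least favourable transformation device for rank models; see Bickel et al. (1993).

Let $s_n\to\lambda$ and $(U,Y)\sim Q_{f_\theta,s_n+\epsilon b}$. Up to an additive constant, the log density of a revealed pair relative to $Q_{f,s_n}$ is

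$$\epsilon a+\log\frac{w_{\lambda_n+\epsilon b}}{w_{\lambda_n}}-\{(s_n+\epsilon b)\gamma_\theta(u)-s_nu\}y+\log\gamma_\theta'(u)=\epsilon(a+b\ell)+o(n^{-1/2}),$$

uniformly in $(u,y)$. Expanding the normalizing constant to second order, the log likelihood ratio of $n$ pairs is

$$\theta\,\mathbb G_n(a+b\ell)-\tfrac12\theta^2(Ea^2+b^2J)+o_p(1). \tag{A.7}$$

This calculation does not use A2.

**Proof of Theorem 4.2.** The upper bounds follow from Theorem 4.1 by a diagonal argument, since $\hat\tau_1$ does not use $N$.

For the lower bounds, $f_\theta\in\mathcal U_\delta$ for large $n$, and differentiation gives

$$\sqrt n\{\tau_\alpha(f_\theta;t)-\tau_\alpha(f;t)\}\to\theta\kappa,\qquad \kappa=E(\psi a)+bD.$$

In (i) take population size $N_\theta=N$. In (ii) take $N_\theta=\lceil n/\pi_{f_\theta}(\lambda_n+\epsilon b)\rceil$. The hypothesis of (ii) means that $\sqrt n\lambda_n\to\infty$. So $N_\theta$ is well defined for large $n$, and $N_\theta/N\to1$.

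*Case $\rho=0$.* In (i) take $b=0$. In both parts, (A.1) allows us to replace $P_{f_\theta,N_\theta}$ by $Q^{[n]}_{f_\theta,\lambda_n+\epsilon b}$. By (A.7), the bound (A.6) applies with $\mathcal I=Ea^2+b^2J$. The admissible functions $a$ are dense among the centred square integrable functions. Hence the supremum of $\kappa^2/\mathcal I$ is $V_1$ in (ii) and $E\psi^2$ in (i). The latter equals $V_2$, because $\Gamma=-D/J$ and $W=1/J$ when $\lambda=0$.

*Case $\rho>0$.* Reveal also $S=\sqrt n(T-\epsilon b-\lambda_n)$. Under $\theta$, the variable $\xi_n$ computed with $(f_\theta,N_\theta)$ is a smooth function of $S$, and

$$\xi_n=\rho^{-1}\pi_f'(\lambda)S+\theta q+o(1).$$

This holds locally uniformly, together with the derivative in $S$. In (ii), $q=0$ by the choice of $N_\theta$. In (i), differentiating $\log\pi_{f_\theta}(\lambda_n+\epsilon b)$ in $\epsilon$ gives

$$q=\frac b\lambda-\int(a+bd_\lambda)f=\frac{bK}\lambda-E(\chi a).$$

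By the convergence of the density of $\xi_n$, the log likelihood ratio of $S$ under $\theta=0$ is

$$-\frac{\theta q\,\xi_n}{1-\rho}-\frac{\theta^2q^2}{2(1-\rho)}+o_p(1).$$

Given $S$, the pairs satisfy (A.7) with $s_n=\lambda_n+S/\sqrt n$. So (A.6) applies with

$$\mathcal I=Ea^2+b^2J+\frac{q^2}{1-\rho}.$$

In (ii), the supremum of $\kappa^2/\mathcal I$ is again $V_1$.

In (i), give $x=(a,b)$ the squared Hilbert norm $Ea^2+Jb^2$. Put $x_1=(\psi,D/J)$ and $x_2=(\lambda\chi,-K/J)$. Then $\kappa=\langle x,x_1\rangle$ and $\lambda q=-\langle x,x_2\rangle$. The Sherman–Morrison formula gives

$$\sup_x\frac{\kappa^2}{\mathcal I}=\|x_1\|^2-\frac{\langle x_1,x_2\rangle^2}{\lambda^2(1-\rho)+\|x_2\|^2}=V_1-\frac{\Gamma^2}{W}=V_2.\qquad∎$$

**Proof of Corollary 4.3.** We have just seen that $V_2=E\psi^2$ at $\lambda=0$. There $D=\frac12\mathrm{Cov}(\psi(Y),Y)$ and $J=\frac1{12}\mathrm{Var}(Y)$, which gives $V_1$. If $n/N^{2/3}\to0$, then $\sqrt n\,T\to0$ in probability. So (A.4) with $\tilde s=0$ gives the upper bound, and Theorem 4.2(i) gives the lower bound. ∎

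**Proof of Theorem 4.4.** By passing to subsequences, we may suppose that either $r_n\to0$ or $r_n\ge c$.

*Upper bounds.* Since $0\le\int f^\alpha\le1$, a constant estimator suffices when $r_n\ge c$. Let $r_n\to0$, and take any sequence $f_n\in\mathcal F$. The bound on $\Lambda(f_n)$ and $\int f_n=1$ imply $f_n\le C/y$ and $|f_n'|\le C/y^2$. Along a subsequence, $f_n$ therefore converges locally uniformly on $(0,1]$, and $yf_n$ converges in $L^1$. As $\mu(f_n)>c_0$, the limit of $f_n$ is a positive multiple of a density $f$.

Consequently $Q_{f_n,s_n}\to Q_{f,0}$ in total variation whenever $s_n\to0$. Also $\sigma(f_n)\to\sigma(f)>0$, and $I_n=\int f_n^\alpha$ is bounded below. In particular, $\Sigma<\infty$.

Lemma A.2, Lemma A.3(b) and (A.5) give

$$\Big(\frac n{N\hat\lambda}\Big)^\alpha\int(w_{\hat\lambda}\hat g)^\alpha=I_n\Big(\frac T{\hat\lambda}\Big)^\alpha\{1+O_p(n^{\alpha-1})\},\qquad \frac{\hat\lambda}T-1=r_n\mu(f_n)\Big\{\frac{\mathbb G_n\ell}J+o_p(1)\Big\}.$$

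Therefore

$$\hat\tau_3-\tau_\alpha(f_n)=-\frac{\alpha}{1-\alpha}\,r_n\mu(f_n)I_n\frac{\mathbb G_n\ell}{J}+o_p(r_n)+O_p(n^{\alpha-1}),$$

where $\mathbb G_n\ell/J\to\mathcal N(0,12/\sigma^2(f))$. The sequence $f_n$ was arbitrary, so the upper bounds in (i) and (ii) follow.

*Hidden mass.* Fix $L'\in(2,L)$, and let $h_\delta$ be the density proportional to $(\delta+y)^{-L'}$ on $(0,1]$. As $\delta\to0$,

$$\Lambda(h_\delta)\le L',\qquad \int yh_\delta\le C\delta,\qquad \int h_\delta^\alpha\le C\delta^{1-\alpha},\qquad h_\delta\ge c/\delta\ \text{ on }(0,\delta].$$

Fix $f\in\mathcal F$, and let $\pi_f(\lambda_n)=n/N$ and $\delta=e^{-n}$. For $x\ge0$ put $s'=(1+x)\lambda_n$ and

$$f^-=f\,\frac{1-e^{-\lambda_ny}}{1-e^{-s'y}}=\frac{f}{1+x}\,\frac{w_{s'}}{w_{\lambda_n}}\le f,\qquad f^+=f^-+\Big(1-\int f^-\Big)h_\delta .$$

The value of $\Lambda$ for a sum is at most the larger of its values for the summands. Also $\Lambda(f^-)\le\Lambda(f)+O(x\lambda_n)$ and $\mu(f^+)\ge\mu(f)/(1+x)$. So there is $x_0>0$ such that $f^+\in\mathcal F$ for all $x\le x_0$ and large $n$.

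The definition of $Q_{f,s}$ is unchanged by rescaling $f$, so $Q_{f^-,s'}$ is defined. It is within $O(\delta)$ of $Q_{f^+,s'}$ in total variation. Moreover $\pi_{f^+}(s')=n/N+O(\delta)$. By (A.1) and the subadditivity of $u\mapsto u^\alpha$,

$$\|P_{f^+,N}-Q^{[n]}_{f^-,s'}\|_{TV}\to0,\qquad \int(f^+)^\alpha=\frac{1+O(x\lambda_n)}{(1+x)^\alpha}\int f^\alpha+O(\delta^{1-\alpha}). \tag{A.8}$$

We use (A.8) in three ways.

First take $x=x_0$. The laws $Q_{f^-,s'}$ and $Q_{f,\lambda_n}$ have the same $Y$-marginal. Hence the laws of the samples sorted by value under $f^+$ and $f$ merge in total variation, while the two entropies stay a fixed distance apart. This proves (iii).

Next suppose $r_n\ge c$, and keep $x>0$ fixed. The log density ratio of $Q_{f^-,s'}$ to $Q_{f,\lambda_n}$ is $O(x\lambda_n)$. So $\|P_{f^+,N}-P_{f,N}\|_{TV}\le Cx/r_n+o(1)$, which is below $1/2$ for small $x$. Le Cam's two-point bound gives $\liminf\mathcal R_n(c')\ge1/4$ for some $c'>0$.

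Finally suppose $r_n\to0$, and take $x=\theta/(\sqrt n\lambda_n)\sim\theta\mu(f)r_n$ with $\theta>0$. Then $f^-$ is proportional to $f_\theta$ with $a=0$ and $b=1$. Thus (A.7) holds with information $\sigma^2(f)/12$, and by (A.8),

$$r_n^{-1}\{\tau_\alpha(f^+)-\tau_\alpha(f)\}\to-\theta\,\frac{\alpha}{1-\alpha}\,\mu(f)\int f^\alpha .$$

Applying (A.6) on $(0,\infty)$ and taking the supremum over $f$ gives $\liminf\mathcal R_n(zr_n)\ge2\Phi(-z/\Sigma)$. This completes (ii). Together with the previous case, it gives the lower bound $\min(1,r_n)$ in (i).

*The term $n^{\alpha-1}$.* Choose $\eta>0$ with $(1-\eta)/2>c_0$. Put $f_i=1-\eta+\eta h_{\delta_i}\in\mathcal F$, where $\delta_0=e^{-n}$ and $\delta_1=x/n$. Let $f_*$ be the uniform density, and let $s_n$ solve $(1-\eta)\pi_{f_*}(s_n)=n/N$.

Then $\pi_{f_i}(s_n)=n/N+O(\delta_i)$ and $\|Q_{f_i,s_n}-Q_{f_*,s_n}\|_{TV}\le C\delta_i$. By (A.1), $\|P_{f_0,N}-P_{f_1,N}\|_{TV}\le Cx+o(1)$, which is below $1/2$ for a small fixed $x>0$. On the other hand,

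$$\int f_0^\alpha\le(1-\eta)^\alpha+C\delta_0^{1-\alpha},\qquad \int f_1^\alpha\ge(1-\eta)^\alpha(1-\delta_1)+c\,\delta_1^{1-\alpha}.$$

The entropies thus differ by at least $cn^{\alpha-1}$ for large $n$. The two-point bound completes (i). ∎
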